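# Beyond the Stable Rank: The Exact Error of General Compressed Sensing with Dependent Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a structured signal $x\in\mathbb R^n$ can be recovered from $y=BAx+w$, where $B$ is an arbitrary matrix and $A$ and $w$ are Gaussian. Naderi and Plan showed that recovery is accurate when the stable rank of $B$ is large compared with a squared Gaussian mean width. We replace this sufficient condition with an exact law. The optimal squared error is the value of $E$ that minimizes
$$\mathcal R_x(E)+\tfrac12\log\det(I+E\,BB^\top),$$
where $\mathcal R_x$ is computed from the problem of denoising $x$. The law holds up to factors $1\pm\varepsilon$ in the error and in the number of measurements. It applies to every bounded prior, and in minimax form to every compact structure set, with no assumption of convexity, independence or concentration. It is non-asymptotic, does not involve the ambient dimension, and allows singular values with a large dynamic range. In particular, it covers every Generative Neural Network (GNN), whatever its weights and activation function.

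## 1 Introduction

Compressed sensing recovers a signal from few linear measurements by using knowledge of its structure. For independent Gaussian measurements and a convex recovery program, the required number of measurements is known precisely [1, 8]. Much less is known when the structure is non-convex, as it is for the range of a trained network [7], or when the measurements are dependent.

Jeong, Li, Plan and Yılmaz [15] modeled dependence by matrices $BA$, with $B$ fixed and $A$ random. Naderi and Plan [17] developed a recovery theory for this model and arbitrary cones, and proposed the stable rank of $B$ as the effective number of measurements. Their condition is only sufficient. For instance, a matrix with singular values $\sigma,\sigma/2,\sigma/3,\dots$ has stable rank below $2$, yet it allows arbitrarily accurate recovery of a low-dimensional signal when $\sigma$ is large. This leaves the underlying question open: *what exactly is $B$ worth for a given signal structure?* We answer it for Gaussian $A$ and Gaussian noise.

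Exact answers have been available for special priors. Tanaka's replica prediction [23] was proved for signals with i.i.d. coordinates by Reeves and Pfister [20] and by Barbier and coauthors [2, 4]. The closest result is that of Barbier, Macris, Maillard and Krzakala [5], who treat i.i.d. signals and certain products $BA$. There are also results for rotationally invariant matrices at high noise [16], for networks with random weights [9, 12], and for very sparse binary signals [21]. Reeves [19] proposed a formula for structured priors in terms of Legendre transforms, and ours is a signal-by-signal version of that form. For arbitrary priors, Jalal, Karmalkar, Dimakis and Price [14] found the number of independent measurements up to constant factors. Message passing also links recovery to denoising [6, 11], but it need not attain the optimal error.

To our knowledge, ours is the first exact result that assumes nothing about the structure beyond boundedness. This matters for learned priors, which have neither independent coordinates nor random weights. The proof builds on adaptive interpolation [3], on the use of contact points in the Hamilton–Jacobi approach [10], and on a second-moment computation for random projections [18]. Its main new step is to optimize over partitions of the prior, which supplies the concentration that earlier arguments take from independence.

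## 2 Main Results

### 2.1 Problem Setup

Let $B\in\mathbb R^{l\times m}$ be nonzero, with nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $A\in\mathbb R^{m\times n}$ and $w\in\mathbb R^l$ have independent $\mathcal N(0,1)$ entries. Any other nondegenerate noise covariance can be absorbed into $B$. A *decoder* is a possibly randomized function $\hat x(A,y)$ of $A$ and $y=BAx+w$. For $E\ge0$, define
$$C_B(E):=\tfrac12\log\det(I+E\,BB^\top),\qquad m_B(E):=2E\,C_B'(E)=\sum_i\frac{E\sigma_i^2}{1+E\sigma_i^2}.$$
We call $m_B(E)$ the *effective number of measurements at accuracy $E$*. It increases from $0$ to $\operatorname{rank}(B)$. At $E=\|B\|^{-2}$ it is within a factor $2$ of the stable rank $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$.

The structure is a probability measure $\mu$ on the ball of radius $R$ in $\mathbb R^n$. It enters only through denoising. Let $z_s=\sqrt s\,x+g$ with $g\sim\mathcal N(0,I_n)$, and let $\bar x_s(z_s)$ be the posterior mean under $\mu$. For a fixed signal $x$, put
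$$e_x(s):=\mathbb E_g\|x-\bar x_s(z_s)\|_2^2,\qquad J_x(s):=\frac12\int_0^s e_x(u)\,du .$$
The *rate function* of $x$ is
$$\mathcal R_x(E):=\max_{0\le s\le S}\Big[J_x(s)-\frac{sE}2\Big],\qquad S:=3\|B\|_F^2 .$$
The cutoff $S$ discards signal-to-noise ratios that the measurements cannot reach. For $\theta>0$, the *predicted error* is
$$E_x^\theta:=\text{the smallest minimizer over }E\ge0\text{ of }\ \mathcal R_x(E)+\theta\,C_B(E).\tag{1}$$
The parameter $\theta$ corresponds to taking $\theta$ times as many measurements with the same spectrum, and $E_x^\theta$ is nonincreasing in $\theta$. Finally, set $\Lambda:=\log(3+R^2\|B\|_F^2)$.

### 2.2 Main Theorem

**Theorem 2.1.** *There is an absolute constant $K$ with the following property. Let $B$ and $\mu$ be as above, let $0<\varepsilon\le1/2$, and let $\tau>0$ satisfy $m_B(\tau)\ge(\Lambda/\varepsilon)^K$. Draw $x\sim\mu$ independently of $(A,w)$.*

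*(i) Some decoder satisfies*
$$\mathbb P\big(\|\hat x-x\|_2^2>(1+\varepsilon)\tau\ \text{ and }\ E_x^{1-\varepsilon}\le\tau\big)\le\varepsilon .$$

*(ii) Every decoder satisfies*
$$\mathbb P\big(\|\hat x-x\|_2^2\le(1-\varepsilon)\tau\ \text{ and }\ E_x^{1+\varepsilon}\ge\tau\big)\le\varepsilon .$$

The hypothesis asks only that the effective number of measurements exceed a power of a logarithm. Thus, for fixed $\varepsilon$, $R\|B\|_F$ may be as large as $\exp(m_B(\tau)^c)$. The prediction has to depend on $x$, since a prior can mix simple and complicated signals. Some slack in $\theta$ is also needed, since the minimizer in (1) can jump.

What does the formula say? Suppose that $J_x$ is strictly concave. Then a stationary point of (1) with $\theta=1$ solves $E=e_x(m_B(E)/E)$. So the measurements act as one denoising observation with signal-to-noise ratio $m_B(E)/E$, and the minimization selects the correct solution when there are several.

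Two leading-order examples show why no single number can serve as the effective rank of $B$. For a very spread-out prior on a $k$-dimensional subspace, $\mathcal R_x(E)\approx\mathrm{const}-\frac k2\log E$, and the error solves $m_B(E)=k$. For the uniform prior on $N$ orthogonal vectors of norm $R$, we have $J_x(s)\approx\min(sR^2/2,\log N)$. Here the error drops from $R^2$ to $0$ when $C_B(R^2)$ passes $\log N$.

The theorem also determines the worst-case error over a set $T$. Define
$$E_T^\theta:=\sup\big\{\tau\ge0:\ \mu\{x:E_x^\theta\ge\tau\}\ge\varepsilon\text{ for some prior }\mu\text{ on }T\big\}.$$

**Corollary 2.1.1.** *Let $T$ be a compact subset of the ball of radius $R$, and suppose that $m_B(\tau)\ge(\Lambda/\varepsilon)^{2K}$.*

*(i) If $\tau>E_T^{1-\varepsilon}$, there is a decoder which, for each $x\in T$, has squared error at most $(1+2\varepsilon)\tau$ with probability at least $1-3\varepsilon$.*

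*(ii) If $\tau<E_T^{1+\varepsilon}$, then every decoder has, for some $x\in T$, squared error greater than $(1-\varepsilon)\tau$ with probability at least $1-\varepsilon$.*

## 3 Application on Generative Neural Networks

Let $G:\mathbb R^k\to\mathbb R^n$ be a trained network. Theorem 2.1 applies to the law of $G(z)$ for any latent distribution with bounded outputs. For a sigmoid or tanh network one can take $R=\sqrt n$, so the hypothesis involves neither the weights nor the Lipschitz constant. The denoising curves of the generator therefore determine its optimal recovery error for all $B$ at once. This complements the sufficient conditions in [7, 17, 22]. We now extract an explicit guarantee for ReLU networks.

### 3.1 GNN and Denoising Dimension

The *denoising dimension* of a set is the supremum of $s\,\mathbb E\|x-\bar x_s(z_s)\|_2^2$ over $s>0$ and all compactly supported priors on the set. Write $w(\cdot)$ for the Gaussian mean width.

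**Lemma 3.1.** *A subset of a $k$-dimensional affine subspace has denoising dimension at most $k$. Any set $T$ has denoising dimension at most $2w^2(T')+2$, where $T'$ is the set of normalized nonzero differences of points of $T$.*

**Proposition 3.2.** *Let $T$ lie in the ball of radius $R$ and be a union of $N$ compact sets, each of denoising dimension at most $k$, where $k\ge1$. Suppose that $m_B(\tau)\ge(4\Lambda/\varepsilon)^{2K}$, that $(1-\varepsilon)m_B(\tau)\ge k$, and that*
$$\frac12\int_0^\tau\big((1-\varepsilon)m_B(E)-k\big)_+\frac{dE}E\ \ge\ \log N.\tag{2}$$
*Then there is a decoder which, for each $x\in T$, has squared error at most $(1+\varepsilon)\tau$ with probability at least $1-\varepsilon$.*

The integral is the part of the log-determinant that remains after $k$ measurements have been set aside at each scale. It matches both examples of Section 2.2.

### 3.2 Compressed Sensing with Generative Priors

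Let $G$ be a bias-free ReLU network with $d$ layers of widths $p_1,\dots,p_d\ge k$, and let $p'$ be their geometric mean. By [17, Lemma 3.1], its range lies in a union of at most $(2ep'/k)^{kd}$ subspaces of dimension at most $k$. Lemma 3.1 gives the following.

**Corollary 3.2.1.** *Proposition 3.2 applies to the closure of $\{x\in\mathrm{ran}(G):\|x\|_2\le R\}$, with $kd\log(2ep'/k)$ in place of $\log N$.*

For Gaussian $A$ and noise, these results improve on [17] in three respects. First, they need no lower bound on the stable rank. Second, when $\mathrm{sr}(B)\gg w^2(T')$, the case $N=1$ gives squared error of order $w^2(T')/\|B\|_F^2$. The bound of [17], evaluated at Gaussian noise, is larger by a factor $l/\mathrm{sr}(B)$. Third, at low noise a ReLU prior needs little more than $k$ measurements, because (2) pays for the depth through the signal-to-noise ratio. On the other hand, [17] allows sub-gaussian rows, deterministic noise and inexact optimization.

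## 4 Summary

We have found the optimal error of compressed sensing with measurements $BA$, for an arbitrary matrix $B$ and an arbitrary bounded structure. The decoder is not efficient, and the exponent $K$ is large and has not been optimized. The exact law cannot hold for all isotropic sub-gaussian rows. Multiplying each Gaussian row by an independent uniform element of $\{0,\sqrt2\}$ keeps it in that class but removes half of the measurements. Determining which row distributions obey the law is a natural next question.

## A Appendix

**Conventions.** Rescale so that $R=1$. By rotation invariance, the data are equivalent to the *measurements* $(a_i,y_i)$, where $y_i=\sigma_i\langle a_i,x\rangle+w_i$ and all $a_i,w_i$ are independent standard Gaussians. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a sufficiently small absolute $c>0$, put
$$\lambda=c\varepsilon/\Lambda,\quad\kappa=\lambda^8,\quad\eta=\lambda^{11},\quad\gamma=\eta^5,\quad\zeta=\eta/(6\Lambda).$$
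Choose $K$ so that the hypothesis gives $m_B(\tau)\ge\eta^{-25}$. Since $0\le e_x\le4$, the function $J_x$ is nondecreasing and $2$-Lipschitz, and $\mathcal R_x$ vanishes on $[4,\infty)$. The theorem is therefore trivial unless $\tau\le4$.

We work with a subcollection of the measurements, relabeled $1,\dots,r$. Write
$$c_i(E)=\tfrac12\log(1+\sigma_i^2E),\qquad C=\sum_{i\le r}c_i,\qquad M(E)=2E\,C'(E).$$
The subcollection will always satisfy $M(\tau)\ge m_B(\tau)/2$. The function $M$ increases, $M(E)/E$ decreases, and $M\le2C$. Also $C\lesssim\Lambda M$ on $[0,4]$. Define $E_0$ by $M(E_0)=\eta^{-23}$. Then $2e^{-\Lambda}\le E_0\le\lambda^2\tau$.

**Information.** For a prior $\nu$ on the unit ball, let $I_t^\nu(s)$ be the mutual information between $x$ and the data formed by $z_s$ and the first $t$ measurements. We use three standard facts.

- Given any other data, the information from $z_s$ is concave in $s$, with derivative half the minimum mean squared error (mmse) [13].
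- If the current mmse is $e$, a new measurement $i$ adds at most $c_i(e)\le\Lambda/2$ to the information. This follows from the Gaussian entropy bound and Jensen's inequality.
- $J_x(s)$ is the relative entropy of the law of $z_s$ given $x$ from its law under $\mu$ [24].

For any data, let $P_x$ and $P_\nu$ denote its law given $x$ and its law under the prior $\nu$, and let $I^\nu$ be the mutual information. If $j_x=\mathrm{KL}(P_x\|P_\mu)$, then $\int j_x\,d\nu=I^\nu+\mathrm{KL}(P_\nu\|P_\mu)$. Hence
$$I^\nu\le\int j_x\,d\nu\le I^\nu+\log(1/p).\tag{3}$$
The first inequality holds for every $\nu$. The second holds when $\nu$ is $\mu$ conditioned on a set of mass $p$.

**Discretization.** Given a set $U$ with $\mu(U)\ge\varepsilon/2$, let $\mu_U$ be the conditioned prior. Round its points to a finite net in $U$, obtaining a prior $\mu'$. The formula
$$J_x(s)=-\mathbb E_g\log\int e^{-s\|x'-x\|^2/2+\sqrt s\langle g,x'-x\rangle}\,d\mu(x')$$
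shows that, for a fine enough net, rounding the signal or the prior changes $J_x(s)$ by at most $1$, uniformly in $x$ and $s\le S$. By Pinsker's inequality, rounding $x$ also changes the law of $(A,y)$ by arbitrarily little in total variation.

**A variational quantity.** Define
$$C_*(E)=\zeta\int_{e^{-\Lambda}}^2\min(E,v)\frac{M(v)}{v^2}\,dv .$$
Splitting the integral at $E$ gives $C_*\le\zeta[2C+(\Lambda+\log2)M]\le\eta C$. Call $D$ *admissible* if $D\le C$ and $D-C_*$ is concave, nondecreasing and zero at $0$. For admissible $D$ and finitely supported $\nu$, set
$$D_t=D+(1-\eta)\sum_{i>t}c_i,\qquad D_t^*(s)=\sup_{E\ge0}\Big[D_t(E)-\frac{sE}2\Big],\qquad W_t(\nu)=\min_{s\ge0}\big[I_t^\nu(s)+D_t^*(s)\big].$$
Since $D_t^*$ vanishes on $[S,\infty)$, there is a minimizer $s_\nu\le S$. Let $E_\nu=2(I_t^\nu)'(s_\nu)\le1$, and put $\mathcal R_t^\nu(E)=\sup_{s\ge0}[I_t^\nu(s)-sE/2]$. We claim that
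$$W_t(\nu)=\min_{E\ge0}[\mathcal R_t^\nu(E)+D_t(E)],\qquad D_t^*(s_\nu)=D_t(E_\nu)-\frac{s_\nu E_\nu}2,\tag{4}$$
and that $E_\nu$ attains the minimum. Taking $s/2$ to be a supergradient of $D_t$ at $E$ shows that $W_t(\nu)\le\mathcal R_t^\nu(E)+D_t(E)$. Conversely, by concavity of $I_t^\nu$,
$$W_t(\nu)\ge I_t^\nu(s_\nu)-\tfrac12s_\nu E_\nu+D_t(E_\nu)=\mathcal R_t^\nu(E_\nu)+D_t(E_\nu).$$
This proves (4). Since $D_t^*\ge0$, it follows that $s_\nu E_\nu\le2D_t(E_\nu)$.

A partition of the support of $\mu'$ divides it into *classes*, that is, conditioned priors $\nu$ of masses $p_\nu$. For $\beta\in\{1,2\}$, define
$$V_t^\beta(D)=\min_{\text{partitions}}\sum_\nu p_\nu\big[W_t(\nu)+\beta\log(1/p_\nu)\big].$$
Also write $\Psi_x(F)=\min_{E\ge0}[\mathcal R_x(E)+F(E)]$. The theorem rests on two lemmas, which we prove after it.

**Lemma A.1.** *Let $t\ge1$, and let $\nu$ be a class of a partition attaining $V_t^\beta(D)$, with $E:=E_\nu\ge E_0$. Draw $x\sim\nu$. Let $\mathcal Y$ consist of $z_{s_\nu}$ and either the first $t$ or the first $t-1$ measurements. Then:*

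*(a) every estimator $\tilde x(\mathcal Y)$ satisfies $\mathbb E(E-\|x-\tilde x\|^2)_+\lesssim\gamma E$;*

*(b) the posterior mean $\bar x$ satisfies $\mathbb E\|x-\bar x\|^2\le(1+2\gamma)E$ and $\mathbb E\big|\|x-\bar x\|^2-E\big|\lesssim\gamma E$;*

*(c) $I_t^\nu(s_\nu)-I_{t-1}^\nu(s_\nu)\ge(1-\eta/2)\,c_t(E)$.*

**Lemma A.2.** *For every admissible $D$, with $\Xi\lesssim\Lambda\eta^{-23}$,*
$$\int\Psi_x\big((1-\eta)C+D\big)d\mu'-\Xi\le V_r^1(D)\le V_r^2(D)\le\int\Psi_x\big((1+\eta)C+D\big)d\mu'+\Xi .$$

### Proof of Theorem 2.1

*Part (ii).* Keep all the measurements and fix a decoder. Let $U$ be the set of $x$ such that $E_x:=E_x^{1+\varepsilon}\ge\tau$ and the decoder has squared error at most $(1-\varepsilon)\tau$ with probability at least $\varepsilon/2$. It suffices to show that $\mu(U)<\varepsilon/2$. Suppose not, and form $\mu'$.

Take a partition attaining $V_r^2(C_*)$, and put $\tau'=(1-\varepsilon/2)\tau$. Every class has $E_\nu\le\tau'$, since otherwise Lemma A.1(a) would give $\varepsilon^2E_\nu/4\lesssim\gamma E_\nu$. Let $\tilde D=C_*+(\varepsilon+\eta)C$. Using the same partition and (4),
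$$V_r^1(\tilde D)\le V_r^2(C_*)+(\varepsilon+\eta)C(\tau').$$
Lemma A.2 and the definition of $E_x$ give
$$V_r^1(\tilde D)\ge\int[\mathcal R_x(E_x)+(1+\varepsilon)C(E_x)]\,d\mu'-\Xi,$$
$$V_r^2(C_*)\le\int[\mathcal R_x(E_x)+(1+2\eta)C(E_x)]\,d\mu'+\Xi .$$
Hence $(\varepsilon-2\eta)C(\tau)\le(\varepsilon+\eta)C(\tau')+2\Xi$. By concavity, $C(\tau)-C(\tau')\ge\varepsilon M(\tau)/4$. So $\varepsilon^2M(\tau)\lesssim\eta\Lambda M(\tau)+\Xi$, a contradiction.

*Part (i).* If $\tau\ge1$, take $\hat x=0$. Otherwise let $U=\{x:E_x^{1-\varepsilon}\le\tau\}$. We may assume that $\mu(U)\ge\varepsilon$. It suffices to find a decoder whose squared error under $\mu'$ is at most $(1+3\varepsilon/4)\tau$ with probability at least $1-\varepsilon/2$.

*Step 1: reserving measurements.* Let $\tau_j=2^j\tau$, and let $L$ be the least integer with $\tau_L\ge1$. Then $L\lesssim\Lambda$. Order the singular values and split their indices by residue modulo $Q=\lceil1/\lambda\rceil$. Reserve $L$ residues as groups $0,\dots,L-1$. The other measurements form our subcollection.

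For any nonnegative nonincreasing sequence $f_i$, the sum over one residue is within $f_1$ of $Q^{-1}\sum_if_i$. Applying this to $\sigma_i^2E/(1+\sigma_i^2E)$ gives $M(\tau)\ge m_B(\tau)/2$, and shows that group $j$ contributes $m_j\gtrsim\lambda\,m_B(\tau_j)$ to $m_B(\tau_j)$. Applying it to $c_i(E)-c_i(E')$ gives, for $E'\le E\le4$,
$$(1-\eta)[C(E)-C(E')]\ge(1-\varepsilon)[C_B(E)-C_B(E')]-O(\Lambda^2).\tag{5}$$

*Step 2: most classes are regular.* Let $D=C_*+\kappa C$ and $\tilde D=C_*+\kappa\min(C,C(\tau))$. For $x\in U$, apply (5) with $E'=E_x^{1-\varepsilon}$. It shows that restricting the minimum $\Psi_x((1-\eta)C+\tilde D)$ to $E\le\tau$ costs $O(\Lambda^2)$. Since $D=\tilde D$ on that range,
$$\Psi_x((1+\eta)C+D)\le\Psi_x((1-\eta)C+\tilde D)+2\eta C(\tau)+O(\Lambda^2).$$
Take a partition attaining $V_r^2(D)$. By (4) and Lemma A.2,
$$\sum_\nu p_\nu\Big[\kappa\big(C(E_\nu)-C(\tau)\big)_++\log\frac1{p_\nu}\Big]\le V_r^2(D)-V_r^1(\tilde D)\lesssim\eta\Lambda M(\tau).$$
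Call $\nu$ *regular* if $E_\nu\le(1+\varepsilon/4)\tau$ and $p_\nu\ge e^{-\kappa M(\tau)}$. We have $C((1+\varepsilon/4)\tau)-C(\tau)\gtrsim\varepsilon M(\tau)$. By Markov's inequality, the irregular classes have total mass $O(\lambda^2)$.

*Step 3: estimation with side information.* Fix a regular $\nu$ and $j<L$. Put $E'=\lambda^2\tau_j$. We claim that for some $u\le4D(E')/E'$, the $\nu$-posterior mean given the subcollection and $z_u$ has squared error at most $(1+\varepsilon/2)\tau_j$, except with probability $O(\lambda^2)$.

If $E_\nu\ge E'$, take $u=s_\nu\le2D(E')/E'$ and use Lemma A.1(b).

Otherwise take $u=4D(E')/E'$, and let $e$ be the resulting mmse. We have
$$\mathcal R_r^\nu(e)+\tfrac12u(e-E_\nu)=I_r^\nu(u)-\tfrac12uE_\nu\le W_r(\nu)\le\mathcal R_r^\nu(e)+D(e).$$
If $e\ge E'$, concavity gives $D(e)\le ue/4$, and then $e\le2E_\nu$. So $e\le2E'$ in all cases, and Markov's inequality proves the claim.

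Since $D\le2\kappa C$, in both cases $4u\tau_j\le h_j/2$, where $h_j:=\lambda^4m_B(\tau_j)$.

*Step 4: removing the side information.* Start with $\hat x_L=0$ and construct $\hat x_{L-1},\dots,\hat x_0$ in turn. At stage $j$, run the estimator of Step 3 for every regular class. Run it $\lceil e^{h_j}\rceil$ times, replacing $z_u$ by $\sqrt u\,\hat x_{j+1}+g$ with a fresh $g$ each time. This produces at most $e^{3h_j}$ candidates.

By Markov's inequality, outside an event of probability $O(\lambda^2)$ the class of $x$ is regular, and its estimator succeeds with probability at least $1/2$ over a true $z_u$, given $x$ and the subcollection. Suppose also that $\|x-\hat x_{j+1}\|^2\le4\tau_j$. The likelihood ratio of a true $z_u$ to a simulated one then has second moment at most $e^{4u\tau_j}$. By Cauchy–Schwarz, each simulated run succeeds with probability at least $\frac14e^{-h_j/2}$. Thus, except with probability $O(\lambda^2)$, some candidate has squared error at most $(1+\varepsilon/2)\tau_j$.

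Let $\hat x_j$ be the candidate $v$ that minimizes
$$\sum_{i\in\text{group }j}\frac{(y_i-\sigma_i\langle a_i,v\rangle)^2}{1+\sigma_i^2\tau_j}.$$
Put $b=\|x-v\|/\sqrt{\tau_j}$ and $\pi_i=\sigma_i^2\tau_j/(1+\sigma_i^2\tau_j)$, so that $\sum\pi_i=m_j$. Up to a term independent of $v$, the score is
$$b^2\sum\pi_i\xi_i^2+2b\sum\sqrt{\pi_i(1-\pi_i)}\,\xi_iw_i ,$$
where, given $x$ and $v$, the $\xi_i,w_i$ are independent standard Gaussians. By Bernstein's inequality, both sums are within $\lambda m_j$ of their means, except with probability $4e^{-c'\lambda^2m_j}$. Since $\lambda^2m_j\gtrsim h_j/\lambda$, a union bound covers all candidates. The winner therefore has $b^2\le1+\varepsilon/2+O(\lambda)\le1+3\varepsilon/4$, which continues the induction.

The total failure probability is $O(L\lambda^2)\le\varepsilon/2$. ∎

### Proof of Lemma A.1

Let $\iota_t(s)$ be the information density, that is, the logarithm of the ratio of the posterior mass of the true $x$ to its prior mass. Let $\ell_i$ be $\iota_t(s)$ minus the same quantity with measurement $i$ deleted. Then $\mathbb Ee^{-\ell_i}=1$ and $0\le\mathbb E\ell_i\le\Lambda/2$, so $\mathbb E|\ell_i|\lesssim\Lambda$.

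*Step 1: a variance bound.* We show that, for every $s$,
$$\mathbb E\operatorname{Var}(\iota_t(s)\mid x)\lesssim1+s\,(I_t^\nu)'(s)+\Lambda\sum_{i\le t}\mathbb E\ell_i .\tag{6}$$
The gradient of $\iota_t(s)$ in $g$ is $\sqrt s(x-\bar x)$. By the Efron–Stein and Gaussian Poincaré inequalities, the left side is at most $2s(I_t^\nu)'(s)+\sum\mathbb E\ell_i^2$.

For $\ell\le8\Lambda$ we have $\ell^2\le(2+8\Lambda)(\ell-1+e^{-\ell})$. So this range contributes $O(\Lambda\,\mathbb E\ell_i)$.

For the remaining range, note that $\ell_i\le-\log p(y_i)$, where $p$ is the density of $y_i$ given $a_i$ and the other data. For $Y=e^{8\Lambda/3}$,
$$\mathbb P(\ell_i>8\Lambda)\le\mathbb P(|y_i|>Y)+2Ye^{-8\Lambda}\le e^{-4\Lambda}.$$
By Jensen's inequality, $\ell_i$ is at most the average of $\sigma_iw_i\langle a_i,x-x'\rangle+\frac12\sigma_i^2\langle a_i,x-x'\rangle^2$ over the posterior without measurement $i$. That posterior is independent of $(a_i,w_i)$, so $\|(\ell_i)_+\|_{L^4}\lesssim\sigma_i+\sigma_i^2$. By Cauchy–Schwarz, the remaining ranges contribute $O(e^{-2\Lambda}\sum_i\sigma_i^2(1+\sigma_i^2))=O(1)$ in total. This proves (6).

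*Step 2: consequences of optimality.* Write $s=s_\nu$, $M=M(E)$, $\Delta=\gamma\zeta M$ and $\delta=\Delta/E$. Since $M\ge\eta^{-23}$, we have $\gamma\Delta\ge\Lambda\sqrt M$.

On $[E/2,2E]$ we have $-C_*''\ge\zeta M/(4E^2)$, so $D_t$ is strongly concave there with this modulus. By (4), $s/2$ is a supergradient of the nondecreasing function $D_t$ at $E$. It follows that $s\ge\delta$ and
$$D_t^*(s\pm\delta)\le D_t^*(s)\mp\Delta/2+\gamma\Delta/2.\tag{7}$$

Minimality of $s$ gives $I_t^\nu(s)-I_t^\nu(s-\delta)\le(1+\gamma)\Delta/2$. Deleting one measurement changes this difference by at most $\Lambda/2$. By concavity, the mmse at $s$ with at most one measurement deleted is at most $(1+2\gamma)E$. This is the first claim of (b). It also gives $\sum\mathbb E\ell_i\le C(2E)$, both at $s$ and at $s+\delta$. Since $sE\le4C(E)$, the right side of (6) is $O(\Lambda^2M)$ at both points.

Next we use optimality of the partition. Put $j_x(u)=\mathbb E[\iota_t(u)\mid x]$. Split $\nu$ according to which of $u=s$ and $u=s+\delta$ makes $j_x(u)+D_t^*(u)$ smaller. The entropy penalty increases by at most $2p_\nu$. By the first inequality in (3),
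$$\int\big[j_x(s)+D_t^*(s)\big]d\nu=W_t(\nu)\le\int\min_{u\in\{s,s+\delta\}}\big[j_x(u)+D_t^*(u)\big]d\nu+2 .$$
With (7), this gives $\int\big((1-\gamma)\Delta/2-j_x(s+\delta)+j_x(s)\big)_+d\nu\le2$.

Realize $z_{s+\delta}$ as $z_s$ together with a fresh observation $z=\sqrt\delta\,x+g$. Let $\jmath$ be the increase in information density when $z$ is added to $\mathcal Y$. The last inequality, the variance bound and $\mathbb E|\ell_t|\lesssim\Lambda$ show that, for either choice of $\mathcal Y$,
$$\mathbb E(\Delta/2-\jmath)_+\lesssim\gamma\Delta.\tag{8}$$

*Step 3: parts (a) and (b).* Given $\tilde x$, put $v=x-\tilde x$. Let $v'=x'-\tilde x$ for an independent posterior sample $x'$. Then
$$\jmath=\tfrac\delta2\|v\|^2+\sqrt\delta\langle g,v\rangle-\rho,\qquad\rho=\log\mathbb E_{v'}e^{\delta\langle v,v'\rangle+\sqrt\delta\langle g,v'\rangle-\delta\|v'\|^2/2}.$$
Here $e^\rho$ is the likelihood ratio of the law of $z$ given $\mathcal Y$ to $\mathcal N(\sqrt\delta\,\tilde x,I)$. Hence $\mathbb Ee^{-\rho}=1$ and $\mathbb E\rho_-\le1$. Integrate over the event $\|v\|^2<E$, which is independent of $g$. By (8), $\frac\delta2\mathbb E(E-\|v\|^2)_+\lesssim\gamma\Delta$. This is (a). Together with the mmse bound, it gives (b).

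*Step 4: posterior samples are nearly orthogonal.* Let $\mathcal Y$ contain the first $t-1$ measurements, and let $\tilde x$ be the posterior mean. By (b) and (8), $\mathbb E\rho_+\lesssim\gamma\Delta$.

Let $\Sigma$ be the posterior covariance. The Gaussian entropy bound gives $\mathbb E[\jmath\mid\mathcal Y]\le\frac12\log\det(I+\delta\Sigma)$. Thus $2\mathbb E\rho\ge\mathbb E[\delta\|\Sigma\|-\log(1+\delta\|\Sigma\|)]$, and so $\mathbb E\|\Sigma\|\lesssim\gamma E$. Consequently
$$\mathbb E|\langle v,v'\rangle|\le\mathbb E\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}\lesssim\sqrt\gamma\,E.\tag{9}$$

Let $b(v)$ be the posterior probability that $\|v'\|^2\le1.1E$ and $\langle v,v'\rangle>0.7E$. Restricting the average in $\rho$ to this event and using Jensen's inequality gives $\mathbb E_g\rho\ge\log b(v)+0.15\Delta$. By Markov's inequality and (b), the set
$$\Gamma=\{v:\ 0.9E\le\|v\|^2\le1.1E,\ b(v)\le e^{-\Delta/10}\}$$
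has expected posterior mass $1-O(\gamma)$.

*Step 5: part (c).* Consider a new measurement of strength $\sigma$, with $P:=1+\sigma^2E\le e^\Lambda$. Fix $\mathcal Y$ for which $\Gamma$ has posterior mass at least $1/2$, and condition the posterior on $\Gamma$. Let $p_a$ be the density of $Y=(\sigma\langle a,v\rangle+w)/\sqrt P$ given $a$. Put
$$\alpha=\frac{1+\sigma^2\|v\|^2}P,\qquad\alpha'=\frac{1+\sigma^2\|v'\|^2}P,\qquad\omega=\frac{\sigma^2\langle v,v'\rangle}P .$$
Then $\alpha,\alpha'\in[0.9,1.1]$. Let $\varphi_u$ be the $\mathcal N(0,u)$ density, and let $q=(1-\gamma)\varphi_1+\gamma\varphi_2$.

Gibbs' inequality gives $-\mathbb E\log q(Y)\ge\frac12\mathbb E\log(2\pi e\alpha)$. Jensen's inequality gives $\mathbb E\log(p_a/q)(Y)\le\log\mathbb E\int p_a^2/q$. Therefore the information from this measurement is at least
$$\tfrac12\log P+\tfrac12\mathbb E\log\alpha-\log\mathbb E_{v,v'}\mathcal K,\qquad\mathcal K=\int\frac{f(u,u)}{q(u)}\,du,\tag{10}$$
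where $f$ is the centered bivariate Gaussian density with variances $\alpha,\alpha'$ and covariance $\omega$.

If $\langle v,v'\rangle\le0.7E$, then $q\ge(1-\gamma)\varphi_1$ and a Gaussian integral give
$$\mathcal K\le\frac{\big[(1-\omega)^2-(1-\alpha)(1-\alpha')\big]^{-1/2}}{1-\gamma}\le1+O(\gamma+|\omega|+|1-\alpha|).$$
For the other pairs, $f(u,u)\le\sqrt P\,\varphi_\alpha(u)$ and $q\ge\gamma\varphi_2$ give $\mathcal K\lesssim\sqrt P/\gamma$. These pairs have probability at most $2e^{-\Delta/10}$. Since $\Delta\ge\Lambda/\gamma$, they contribute $O(\gamma)$.

Information is concave in the prior, so removing the conditioning on $\Gamma$ costs at most a factor equal to its mass. Averaging (10) over $\mathcal Y$, and using (9) and (b), shows that the measurement adds at least
$$(1-O(\gamma))\tfrac12\log P-O(\sqrt\gamma).$$
If $\sigma^2E\ge\gamma^{1/4}$, this is at least $(1-O(\gamma^{1/4}))\frac12\log P$. The same bound follows for smaller $\sigma$, because the information is concave in $\sigma^2$ and vanishes at $0$. As $\gamma^{1/4}=\eta^{5/4}$, this proves (c). ∎

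### Proof of Lemma A.2

The next lemma transfers inequalities from priors to individual signals.

**Lemma A.3.** *Let $\mathcal L_1,\dots,\mathcal L_N$ be functionals of the form $\mathcal L(f)=b+\sum_kb_kf(s_k)$, with $\sum_k(b_k)_+\le1$. Suppose that $\mathcal L_i(I_0^\nu)\le0$ for every $i$ and every conditioning $\nu$ of $\mu$. Then $\int\max_i\mathcal L_i(J_x)_+\,d\mu\le\log(N+1)$.*

*Proof.* Partition the signals according to the maximizing index, with one extra part where the maximum is zero. By (3), a part of mass $p$ contributes at most $p\log(1/p)$. The sum is at most the entropy of the partition. ∎

Let $\hat J_x$ be the concave envelope of $J_x$ on $[0,S]$. Apply Lemma A.3 to the concavity inequalities for all triples in a grid of spacing at most $1$ with $O(e^\Lambda)$ points. Since $J_x$ is $2$-Lipschitz,
$$\int\max_{[0,S]}(\hat J_x-J_x)\,d\mu\lesssim\Lambda.\tag{11}$$

*Lower bound.* We claim that $V_{t-1}^1(D)\le V_t^1(D)+c_t(E_0)$. Take a partition attaining $V_t^1(D)$, and a class $\nu$ with $(s,E)=(s_\nu,E_\nu)$.

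If $E<E_0$, then (4) and $\mathcal R_{t-1}^\nu\le\mathcal R_t^\nu$ give $W_{t-1}(\nu)\le W_t(\nu)+c_t(E_0)$.

Otherwise put $s'=2(1-\eta)c_t'(E)$, so that $s'E\le2c_t(E)$. By concavity and Lemma A.1(b),
$$D_{t-1}^*(s+s')\le D_t^*(s)+(1-\eta)c_t(E)-\tfrac12s'E,$$
$$I_{t-1}^\nu(s+s')\le I_{t-1}^\nu(s)+\tfrac12s'(1+2\gamma)E .$$
Adding these and applying Lemma A.1(c) gives $W_{t-1}(\nu)\le W_t(\nu)$. This proves the claim, and so $V_r^1(D)\ge V_0^1(D)-C(E_0)$.

For $s\le S$ we have $\hat J_x(s)=\min_{E\ge0}[\mathcal R_x(E)+sE/2]$. Hence $\hat J_x(s)+D_0^*(s)\ge\Psi_x(D_0)$. Replacing the prior $\mu$ by $\mu'$ lowers $J_x$ by at most $\log(2/\varepsilon)+1$. Combining this with (3) and (11),
$$V_0^1(D)\ge\int\Psi_x(D_0)\,d\mu'-O(\Lambda/\varepsilon).$$
Since $D_0=(1-\eta)C+D$ and $C(E_0)\lesssim\Lambda\eta^{-23}$, the lower bound follows.

*Upper bound.* For each $x$, round a minimizer of $\Psi_x((1+\eta)C+D)$ up to a multiple of $1/S$. This increases the objective by at most $1$. It also defines a partition into $O(e^\Lambda)$ classes, whose entropy is $O(\Lambda)$.

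Fix a class $\nu$ with rounded value $E$. Put $s_t=2c_t'(E)$, $\bar s=\sum_ts_t$ and $\phi_t(v)=c_t(2(I_{t-1}^\nu)'(v))$. The function $\phi_t$ is nonincreasing, with values in $[0,\Lambda/2]$. Concavity of $I_{t-1}^\nu$ and of $c_t$ gives
$$I_{t-1}^\nu(v+s_t)-I_{t-1}^\nu(v)+c_t(E)-\tfrac12s_tE\ge\phi_t(v+s_t).$$
Since $I_t^\nu(v)\le I_{t-1}^\nu(v)+\phi_t(v)$, we get
$$I_t^\nu(v)\le I_{t-1}^\nu(v+s_t)+c_t(E)-\tfrac12s_tE+\phi_t(v)-\phi_t(v+s_t).$$

Let $u$ be twice the right derivative of $D$ at $E$. Iterate the last inequality from $t=r$ down to $1$, and average the starting value $v$ over $[u,u+\eta\bar s]$. Each difference of $\phi_t$ averages to at most $s_t\Lambda/(2\eta\bar s)$. By monotonicity of the information,
$$I_r^\nu(u)\le I_0^\nu\big(u+(1+\eta)\bar s\big)+C(E)-\tfrac12\bar sE+\frac\Lambda{2\eta}.$$
The argument of $I_0^\nu$ is at most $S$. By (3), $I_0^\nu(s)\le\int\mathcal R_x(E)\,d\nu+sE/2$ for such $s$. Adding $D_r^*(u)=D(E)-uE/2$ and using $\bar sE\le2C(E)$ gives
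$$W_r(\nu)\le\int\mathcal R_x(E)\,d\nu+(1+\eta)C(E)+D(E)+\frac\Lambda{2\eta}.$$
Summing over the classes completes the proof. ∎

### Proof of Corollary 2.1.1

In case (i), Theorem 2.1 gives, for every prior on $T$, a decoder whose squared error exceeds $(1+\varepsilon)\tau$ with probability at most $2\varepsilon$. On a finite net of $T$, the risk vectors of randomized decoders form a convex set. The minimax theorem therefore gives one decoder with failure probability at most $5\varepsilon/2$ at every net point. A fine enough net and Pinsker's inequality extend the guarantee to $T$, with the stated constants.

In case (ii), some prior gives mass at least $\varepsilon$ to $U=\{x:E_x^{1+\varepsilon}\ge\tau\}$. On $U$ we also have $E_x^{1+\varepsilon^2}\ge\tau$. By Theorem 2.1(ii) with $\varepsilon^2$ in place of $\varepsilon$, the probability of squared error at most $(1-\varepsilon)\tau$, averaged over $U$, is at most $\varepsilon$. ∎

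### Proof of Lemma 3.1

Projecting $z_s/\sqrt s$ onto the affine subspace gives mean squared error $k/s$. This proves the first claim.

For the second, let $e$ be the mmse and $x'$ a posterior sample. Then $\mathbb E\|x'-x\|^2=2e$, and Gaussian integration by parts gives $\mathbb E\langle g,x'-x\rangle=\sqrt s\,e$. The Poincaré inequality gives $\mathbb E(\sup_{v\in T'}\langle g,v\rangle)^2\le w^2(T')+1$. By Cauchy–Schwarz, $se^2\le2e\,(w^2(T')+1)$. ∎

### Proof of Proposition 3.2

Let $\nu$ be a prior on $T$. Revealing which of the $N$ sets contains $x$ adds at most $\log N$ to the information. After that, the mmse at level $s$ is at most $k/s$. Therefore
$$I_0^\nu(s')-I_0^\nu(s)\le\log N+\tfrac k2\log(s'/s),\qquad0<s\le s'.$$
Fix a prior $\mu$ on $T$. Apply Lemma A.3 on the grid used for (11), rounding $s$ up and $s'$ down. The same inequality then holds for $J_x$ on $(0,S]$, with an additional error $b(x)\ge0$ satisfying $\int b\,d\mu\lesssim\Lambda$. For $0<E'\le E$, take $s'$ attaining $\mathcal R_x(E')$ and put $s=s'E'/E$. This gives
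$$\mathcal R_x(E')\le\mathcal R_x(E)+\log N+\tfrac k2\log(E/E')+b(x).$$

Let $E'\le\tau$ solve $(1-\varepsilon)m_B(E')=k$, and put $\theta=1-\varepsilon/4$. For $E\ge(1+\varepsilon/4)\tau$, the objective in (1) at $E$ exceeds its value at $E'$ by at least
$$\frac12\int_{E'}^E\big(\theta\,m_B(v)-k\big)\frac{dv}v-\log N-b(x)\ \ge\ c'\varepsilon^2m_B(\tau)-b(x),$$
where we used (2). By Markov's inequality, this is positive outside a set of mass less than $\varepsilon/4$. So, with $\varepsilon/4$ in place of $\varepsilon$, we have $E_T^\theta\le(1+\varepsilon/4)\tau$. Corollary 2.1.1(i) at level $(1+\varepsilon/3)\tau$ finishes the proof. ∎
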